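# The Price of Sparse Task Selection in Active Multi-Task Representation Learning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Active multi-task representation learning decides which source tasks to label in order to help a few-shot target task. Wang et al. (2023) proposed sampling according to the relevance vector of least $L_1$ norm. This strategy minimizes their risk bound while using only $k$ sources, where $k$ is the dimension of the representation, so sparse selection appears to be free. We show that it is no longer free when the sources have different input covariances, and we determine its price.

Suppose that the source covariances have eigenvalues in $[1,\kappa]$. In the worst case, restricting the learner to $s$ sources multiplies the optimal asymptotic sample complexity by exactly $(\kappa+1)^2/(4\kappa)$ when $s=k$, and by
$$1+(1+o(1))\,(\sqrt\kappa-1)^2\,k/s$$
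as $s/k\to\infty$, uniformly in $k$ and $\kappa$. For $k=1$ we find the exact price for every $s$. The lower bounds hold for all adaptive algorithms. The upper bound comes from a pruning procedure whose guarantee depends on neither the input dimension nor the number of available tasks. We also obtain the leading term of the worst-case overhead when each source has a setup cost.

## 1 Introduction

A target task with few labels can borrow a representation trained on related source tasks. When source labels are expensive, the learner should decide where to collect them. Chen et al. (2022) formalized this as active multi-task representation learning (A-MTRL). They write the target head as a linear combination of the source heads and allocate samples using the coefficient vector $\nu^2$ of least $L_2$ norm.

Wang et al. (2023) replaced $\nu^2$ by the vector $\nu^1$ of least $L_1$ norm. Their strategy asymptotically minimizes the known upper bound on the target risk. It also concentrates on at most $k$ sources, which matters when each source is costly to set up. Their Theorem 4.1 states that, for the same risk bound, a $k$-sparse allocation remains optimal under a class of concave costs.

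That risk bound allows every task its own input covariance, provided the eigenvalues are of constant order. It absorbs the covariances into a constant, however, so it cannot tell whether they should affect the selection. Their algorithm for unknown $\nu^1$ assumes identical covariances, as does the later analysis of Chen et al. (2023).

The covariances do affect the selection. Two sources with the same head are redundant as far as $\nu^1$ is concerned, yet they may measure different input directions well. This raises the question of how many sources a sample-efficient learner needs. To come within a factor $1+\eta$ of the best sample complexity, general sparsification tools require $O(kd/\eta^2)$ or $O(\kappa k\log(kd)/\eta^2)$ sources, where $d$ is the input dimension (Appendix A). We know of no earlier lower bound in this model beyond the trivial $k$. We show that the answer is $(\sqrt\kappa-1)^2k/\eta$ to leading order.

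### 1.1 Our Contributions

- We show that the best strategy with $k$ sources is a weighted $L_1$ strategy. It loses at most the Kantorovich factor $(\kappa+1)^2/(4\kappa)$. (Section 3.1)
- We construct instances on which every strategy with $s=mk$ sources loses a factor arbitrarily close to
$$K_m:=1+\frac{(\kappa-1)^2}{\big(\sqrt{m\kappa}+\sqrt{\kappa+m-1}\big)^2},\tag{1}$$
even against uniform sampling. Conversely, for $m>6$, every instance has such a strategy that loses at most $1+(\sqrt\kappa-1)^2/(m-6)$. The two bounds have the same leading constant, and (1) is exact when $s=k$ or $k=1$. (Section 3.2)
- We show that these bounds govern adaptive algorithms with unknown parameters and a few-shot target, in the limit of small error. (Section 3.3)
- With a setup cost per source, we show that the optimal overhead grows as the square root of the labeling cost in the worst case. With $k$ sources it can grow linearly. (Section 4)

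## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the matching inner product. The operator norm is $\|\cdot\|_{\rm op}$, the support size is $\|\cdot\|_0$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The Kronecker product is $\otimes$ and the standard basis vectors are $\mathbf e_j$. Throughout, $\kappa>1$ and
$$\gamma:=(\sqrt\kappa-1)^2 .$$
Note that $K_1=(\kappa+1)^2/(4\kappa)$ and $\gamma/4\le K_1-1\le\gamma$.

### 2.2 Problem Setup

**Data Generation.** There are $T$ source tasks $t\in[T]$ and a target task, which we index by $0$. A sample from task $t$ is
$$x\sim\mathcal N(0,\Sigma_t),\qquad y=x^\top\theta_t+z,\qquad \theta_t=B^*w_t,$$
with independent noise $z\sim\mathcal N(0,\sigma^2)$. The representation $B^*\in\mathbb R^{d\times k}$ has orthonormal columns, $k<d$, and all $\Sigma_t$ are positive definite. Let $W=[w_1,\dots,w_T]$.

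**Goal.** The learner outputs $\hat\theta$ and incurs the excess risk $\mathrm{ER}=\|\hat\theta-\theta_0\|_{\Sigma_0}^2$.

**Assumption 2.1** (bounded shift). $I\preceq\Sigma_t\preceq\kappa I$ for all $t\in[T]$.

**Assumption 2.2** (diverse tasks). All heads are nonzero, and $W$ has rank $k$.

**Assumption 2.3** (generic target). The head $w_0$ is not in the span of any $k-1$ source heads.

Assumption 2.1 is the variance condition of Wang et al. (2023) with its constant made explicit, except that we do not restrict the target. By an *instance* we mean a model satisfying Assumptions 2.1 and 2.2. Assumption 2.3 holds for almost every $w_0$ and is needed only in Section 3.3.

**Residual Covariances.** Let the columns of $B_\perp$ complete those of $B^*$ to an orthonormal basis. For $0\le t\le T$ put
$$\Gamma_t=(B_\perp^\top\Sigma_t^{-1}B_\perp)^{-1},\qquad\text{so that}\qquad \min_{u\in\mathbb R^k}\|B^*u+B_\perp v\|_{\Sigma_t}^2=\|v\|^2_{\Gamma_t}.\tag{2}$$
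This is the covariance that remains after conditioning on the true features. Assumption 2.1 gives $I\preceq\Gamma_t\preceq\kappa I$ for $t\in[T]$.

### 2.3 Scope of the Algorithms

We follow the task selection scenario of Wang et al. (2023), in which a few samples from each source are free.

**Definition 2.4** ($s$-source algorithm). An $s$-source algorithm receives $n_0$ target samples and $\underline N$ samples from every source. It then draws $N$ further source samples, in any adaptive and randomized way, from at most $s$ distinct sources.

Let the budgets depend on an accuracy parameter $\varepsilon\to0$. The algorithm is *accurate* at an instance if $\limsup\varepsilon^{-2}\,\mathbb E[\mathrm{ER}]\le1$ whenever the data come from parameters $(\theta_t^\varepsilon)_{t=0}^T$ that span a $k$-dimensional space and converge to $(\theta_t)_{t=0}^T$. The covariances are held fixed.

Allowing the parameters to move excludes algorithms that have the answer built in.

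## 3 Main Results

### 3.1 Optimal Strategies with Known Parameters

A *design* is a probability vector $\pi$ on $[T]$. Put
$$A(\pi)=\sum_t\pi_tw_tw_t^\top,\qquad M(\pi)=\sum_t\pi_t\,w_tw_t^\top\otimes\Gamma_t,\qquad R=\Gamma_0^{1/2},\qquad b=w_0\otimes R .$$
Call $\pi$ *spanning* if $A(\pi)\succ0$. For spanning $\pi$ and integers $s\ge k$, define
$$F(\pi)=\operatorname{tr}\big(b^\top M(\pi)^{-1}b\big),\qquad V_s=\inf\{F(\pi):\pi\text{ spanning},\ \|\pi\|_0\le s\},\qquad V=V_T .$$
Section 3.3 shows that the sample complexity with $s$ sources is essentially $\sigma^2V_s/\varepsilon^2$.

The formula for the least-norm solution of a linear system gives
$$F(\pi)=\min\Big\{\sum_t\frac{\|\Gamma_t^{-1/2}H_t\|^2}{\pi_t}\;:\;\sum_tw_t\otimes H_t=w_0\otimes R\Big\},\tag{3}$$
where the sums run over the support of $\pi$. Thus the relevance of a source is a matrix $H_t$. Minimizing (3) over $\pi$ gives a group version of $L_1$ minimization, which is the multiresponse Elfving theorem (Dette and Holland-Letz, 2009; Sagnol, 2011). Scalar relevance is the special case $H_t=\nu_tR$ with $W\nu=w_0$.

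**Theorem 3.1.** *Let $c_t=\sqrt{\operatorname{tr}(\Gamma_0\Gamma_t^{-1})}$ and $L=\min\{\sum_tc_t|\nu_t|:W\nu=w_0\}$. On every instance,*
$$V_k=L^2\le K_1V .$$

**Discussion.** The corresponding strategy samples in proportion to $c_t|\nu_t|$. If the sources share one covariance, the weights are equal and this is the strategy of Wang et al. (2023). The next section shows that no other choice of $k$ sources improves the factor $K_1$.

### 3.2 How Good Can a Sparse Strategy Be? Comparison on the Worst Instance

**Definition 3.2** (price of sparsity). Let $\rho(k,s,\kappa)$ be the supremum of $V_s/V$ over all instances, with $d$ and $T$ arbitrary.

**Theorem 3.3** (lower bound). *Let $s\ge k$, $m=s/k$ and $\delta>0$, and let $\pi^{\rm unif}$ be the uniform design.*

*(a) There is an instance with $V_s\ge(K_m-\delta)\,F(\pi^{\rm unif})$.*

*(b) There is an instance with $\Sigma_0=I$ and diagonal source covariances such that*
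$$V_s\ge\Big(1+\frac{K_1-1}{m}-\delta\Big)F(\pi^{\rm unif}).$$

*In both instances, Assumption 2.3 holds and all source covariances have the same spectrum. The effective dimension $d_{\rm eff}:=\operatorname{tr}\Gamma_0/\|\Gamma_0\|_{\rm op}$ can be made arbitrarily large without changing $T$.*

**Theorem 3.4** (upper bound). *Consider any instance.*

*(a) For every spanning design $\pi$ and every $s>6k$, there is a spanning design $\xi$ with $\|\xi\|_0\le s$ and*
$$F(\xi)\le\Big(1+\frac{\gamma k}{s-6k}\Big)F(\pi).$$

*(b) If $k=1$, then $V_s\le K_sV$ for every $s\ge1$.*

**Corollary 3.5.** *We have $\rho(k,k,\kappa)=K_1$ and $\rho(1,s,\kappa)=K_s$. For all $m=s/k\ge1$,*
$$\frac{\gamma}{(\sqrt m+1)^2}\;\le\;\rho(k,s,\kappa)-1\;\le\;\frac{\gamma}{\max\{1,\,m-6\}} .$$

*Proof.* Combine the three theorems with $V\le F(\pi^{\rm unif})$ and $V_s\le V_k$. For the left inequality, use $\sqrt{m\kappa}+\sqrt{\kappa+m-1}\le(\sqrt m+1)(\sqrt\kappa+1)$. ∎

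**Discussion.** For $0<\eta\le\gamma$, the least $s$ that guarantees a factor $1+\eta$ lies between $k(\sqrt{\gamma/\eta}-1)^2$ and $\lceil k(\gamma/\eta+6)\rceil$. For large $\kappa$, staying within a factor 2 therefore takes about $\kappa k$ sources. By Theorem 3.3(b), requiring an isotropic target reduces $\rho-1$ by at most an absolute constant factor.

The design in Theorem 3.4(a) is found by at most $T$ pruning steps, each of which is elementary linear algebra. We split the matrix relevance into a scalar part and a remainder. The scalar part is preserved exactly, at the cost of $k$ linear constraints. The loss is then bounded by how well a linear function of the heads fits the remainder on the retained sources. We show that one of $n$ sources can be removed while increasing this fit by only about $\gamma F(\pi)\,k/n^2$.

**Example: The Ranking of Strategies Reverses.** Take the instance of Theorem 3.3(b) with $s=k$. Its sources form $k$ equal groups with heads $\mathbf e_1,\dots,\mathbf e_k$, and $w_0$ is a multiple of the all-ones vector. Lengthen one head in each group very slightly. Then $\nu^1$ is unique and $k$-sparse, while the $L_2$ design is nearly uniform. By continuity, the $L_1$ strategy needs almost $K_1\approx\kappa/4$ times as many samples as either $L_2$ sampling or passive sampling. This effect is invisible in bounds that treat $\kappa$ as a constant.

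### 3.3 Algorithm and Theory with Unknown Parameters

We now connect $V_s$ to Definition 2.4 through a plug-in algorithm.

> **Algorithm 1: $s$-source A-MTRL**
>
> **Input:** $k$, $s$, accuracy $\varepsilon$, slack $\eta\in(0,1)$.
>
> **Phase 1: Exploration**
> 1. From $\underline N$ samples of each task, including the target, compute the least squares estimates and the sample covariances.
> 2. Estimate $B^*$ by the top $k$ left singular vectors of the matrix of source estimates. Estimate the heads by projection, and form the plug-in quantities $\hat F$ and $\hat V_s$.
> 3. Choose a design $\hat\pi$ with support $S$, where $|S|\le s$, such that $\hat F(\hat\pi)\le\hat V_s+\varepsilon$.
>
> **Phase 2: Sampling**
>
> 4. Draw $\lfloor N((1-\eta)\hat\pi_t+\eta/|S|)\rfloor$ new samples $(X_t,y_t)$ from each $t\in S$.
> 5. Minimize $\sum_{t\in S}\|y_t-X_tBw_t'\|^2$ over orthonormal $B\in\mathbb R^{d\times k}$ and heads $w_t'$, obtaining $\hat B$.
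> 6. Fit the target head on $\hat B$ by least squares, using the remaining target samples.

**Theorem 3.6.** *Fix an instance satisfying Assumption 2.3, an integer $s\ge k$, and $a,h>0$. Let $N=\lceil a\sigma^2\varepsilon^{-2}\rceil$, $n_0=\lceil h\sigma^2\varepsilon^{-2}\rceil$ and $\underline N=o(\varepsilon^{-2})$.*

*(a) If some $s$-source algorithm is accurate, then $a\ge(1-\kappa h/d_{\rm eff})\,V_s$. This holds even if the algorithm knows the covariances.*

*(b) If $\underline N/\ln(1/\varepsilon)\to\infty$ and $\frac{V_s}{(1-\eta)a}+\frac kh\le1$, then Algorithm 1 is accurate.*

**Discussion.** In the few-shot regime $k\ll h\ll d_{\rm eff}/\kappa$, the target has enough data to fit its head but not its representation. The two parts then match up to a factor $1+o(1)$. Since $d_{\rm eff}$ is arbitrarily large in Theorem 3.3, those lower bounds apply to all adaptive algorithms with the same constants. Step 3 searches over supports, and we make no claim about its running time.

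## 4 Extension: Setup Costs

Suppose that opening a source costs $C_{\rm fix}>0$ and each further label has a fixed price, as in the saltus cost function of Wang et al. (2023). Let $C_{\rm lab}>0$ be the price of $\sigma^2V/\varepsilon^2$ labels. Using $s$ sources then costs $C_{\rm fix}s+C_{\rm lab}V_s/V$, and the least possible overhead is
$$\mathcal C=\min_{s\ge k}\big\{C_{\rm fix}\,s+C_{\rm lab}(V_s/V-1)\big\}.$$

**Corollary 4.1.** *For given $k,\kappa,C_{\rm fix},C_{\rm lab}$, the supremum of $\mathcal C$ over instances satisfies*
$$-\sqrt\gamma\,kC_{\rm fix}\;\le\;\sup\mathcal C-2\sqrt{\gamma kC_{\rm fix}C_{\rm lab}}\;\le\;(6k+1)C_{\rm fix}.$$

**Discussion.** With $k$ sources, the worst-case overhead is $kC_{\rm fix}+(K_1-1)C_{\rm lab}$, which is linear in $C_{\rm lab}$. So the optimality of $k$-sparse allocations under concave costs does not carry over from the risk bound to the risk itself when covariances differ.

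## 5 Conclusion

Under covariate shift, using few sources and using few samples are competing goals. We determined the trade-off exactly for $s=k$ and for $k=1$, and with the sharp leading constant as $s/k\to\infty$. Elsewhere we determined $\rho-1$ up to an absolute constant. We have not proved that $\rho(k,mk,\kappa)=K_m$ for all integers $k,m\ge2$, and the sharp constant for isotropic targets also remains open. The link to adaptive algorithms is asymptotic in $\varepsilon$ and assumes Gaussian inputs.

## A Related Work

**Multi-task representation learning.** Du et al. (2021) and Tripuraneni et al. (2021) give passive guarantees, and Cai et al. (2026) study sharp rates for the shared subspace. Among active methods, Chen et al. (2023) also aim to use few tasks, and need $\widetilde O(k)$ heavily sampled tasks for isotropic inputs. Wang et al. (2026) show that a screened subset of sources can attain the minimax rate for subspace estimation. Their criterion is the conditioning of the heads, and they do not optimize an allocation for a target.

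**Optimal design.** Minimizing $F$ is a multiresponse design problem. The link between scalar designs and $L_1$ minimization is due to Elfving (1952). The multiresponse version characterizes the optimum but does not bound the loss from restricting its support. Rounding results for A-optimal design, such as Nikolov et al. (2019), need at least as many experiments as parameters, here $k(d-k)$.

**Sparsification.** Applied to $M(\pi)$, the theorem of de Carli Silva et al. (2016) gives a factor $1+\eta$ with $O(kd/\eta^2)$ sources. Sampling by the leverage scores of the heads, with the matrix Chernoff bound (Tropp, 2012), gives $O(\kappa k\log(kd)/\eta^2)$. The rate $k/s$ is familiar from subsampled regression (Dereziński et al., 2018; Chen and Price, 2019), which is the closest analogue of Theorem 3.4(a). Those methods do not preserve the exact linear constraints that make our loss vanish as $\kappa\to1$.

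**Borrowed techniques.** Removing one element at a time is used in subset selection (Avron and Boutsidis, 2013). Moving within the kernel of a few constraints comes from discrepancy theory (Beck and Fiala, 1981), and Lau et al. (2025) use it for sparsification. The constant $(\sqrt\kappa-1)^2$ is that of the Shisha–Mond (1967) inequality. Lemma D.3 refines Maurey's empirical method (Pisier, 1981). Its case $s=1$ is the operator Kantorovich inequality, and we have not seen the general case stated. Theorem 3.6 follows the classical local asymptotic approach (van der Vaart, 1998).

## B Proof of Theorem 3.1

A spanning design with $k$ sources is supported on a basis. The constraint in (3) then forces $H_t=\nu_tR$ with $W\nu=w_0$. By Cauchy–Schwarz, $F(\pi)=\sum_tc_t^2\nu_t^2/\pi_t\ge L^2$.

Conversely, the linear program defining $L$ has an optimal solution $\nu$ supported on linearly independent heads. Take $\pi_t\propto c_t|\nu_t|$. If necessary, complete the support to a basis using arbitrarily small weights. The choice $H_t=\nu_tR$ in (3) gives $V_k\le L^2$.

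For the inequality, note that $\Gamma_t+\kappa\Gamma_t^{-1}\preceq(\kappa+1)I$. The AM–GM inequality then gives Kantorovich's inequality
$$\|\Gamma_t^{1/2}R\|\,\|\Gamma_t^{-1/2}R\|\le\sqrt{K_1}\,\|R\|^2 .$$
Let $\pi$ be any spanning design, let $(H_t)$ attain (3), and put $\nu_t=\langle H_t,R\rangle/\|R\|^2$. Then $W\nu=w_0$. Since $c_t=\|\Gamma_t^{-1/2}R\|$,
$$c_t|\nu_t|\le c_t\,\frac{\|\Gamma_t^{1/2}R\|\,\|\Gamma_t^{-1/2}H_t\|}{\|R\|^2}\le\sqrt{K_1}\,\|\Gamma_t^{-1/2}H_t\| .$$
Summing and applying Cauchy–Schwarz gives $L^2\le K_1F(\pi)$. ∎

## C Proof of Theorem 3.3

We first record that, for real $m\ge1$,
$$K_m-1=\max_{1\le x\le\kappa}\frac{(\kappa-x)(x-1)}{\kappa+(m-1)x}.\tag{4}$$
Indeed, the reciprocal of the fraction equals $\frac1{\kappa-1}\big(\frac{m\kappa}{\kappa-x}+\frac{\kappa+m-1}{x-1}\big)$. By Cauchy–Schwarz, its minimum is $(\sqrt{m\kappa}+\sqrt{\kappa+m-1})^2/(\kappa-1)^2$.

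Both constructions have the following form. Take matrices $I\preceq X_i\preceq\kappa I$ for $i\in[n]$, and a matrix $\Gamma_0\succ0$ of the same size. Let $B^*$ consist of the first $k$ coordinate vectors. There are $T=kn$ sources, indexed by $(j,i)\in[k]\times[n]$. Source $(j,i)$ has head $\mathbf e_j$ and covariance $\operatorname{diag}(I_k,X_i)$. The target has head $\frac1k\sum_j\mathbf e_j$ and covariance $\operatorname{diag}(I_k,\Gamma_0)$.

Assumptions 2.1–2.3 hold. Tensoring all $X_i$ and $\Gamma_0$ with $I_q$ multiplies both $F$ and $d_{\rm eff}$ by $q$, which proves the claim about $d_{\rm eff}$.

For a probability vector $p$ on $[n]$, put $f(p)=\operatorname{tr}\big(\Gamma_0(\sum_ip_iX_i)^{-1}\big)$.

**Lemma C.1.** *We have $F(\pi^{\rm unif})=f(p^{\rm unif})$. Suppose that $f(p)\ge\psi(\|p\|_0)$ for all $p$, where $\psi$ is positive, nonincreasing and log-convex on $[1,\infty)$. Then $V_s\ge\psi(s/k)$ for all $s\ge k$.*

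*Proof.* Let a spanning design give mass $\lambda_j>0$ to group $j$, with conditional distribution $p^j$. Since $M(\pi)$ is block diagonal, $F(\pi)=k^{-2}\sum_jf(p^j)/\lambda_j$. This gives the first claim. Cauchy–Schwarz, AM–GM and log-convexity give
$$F(\pi)\ge\Big(\frac1k\sum_j\sqrt{f(p^j)}\Big)^2\ge\prod_j\psi(\|p^j\|_0)^{1/k}\ge\psi(\|\pi\|_0/k).\qquad∎$$

**Proof of (a).** Fix $x\in(1,\kappa)$. In $\mathbb R^{n+1}$, with basis $\mathbf e_0,\dots,\mathbf e_n$, let
$$X_i=I+v_iv_i^\top,\qquad v_i=\sqrt{x-1}\,\mathbf e_0+\sqrt{\kappa-x}\,\mathbf e_i,\qquad\Gamma_0=\mathbf e_0\mathbf e_0^\top+n^{-2}I .$$
Each $X_i$ has one eigenvalue $\kappa$ and all others equal to $1$. Thus each source measures the direction $\mathbf e_0$ well, but only in combination with a direction private to that source.

Write $X(p)=\sum_ip_iX_i$. Then
$$\frac1{\mathbf e_0^\top X(p)^{-1}\mathbf e_0}=\min_{y:\,y_0=1}y^\top X(p)y=1+\sum_i\min_{y_i}\Big[y_i^2+p_i\big(\sqrt{x-1}+\sqrt{\kappa-x}\,y_i\big)^2\Big]=1+\sum_i\frac{(x-1)p_i}{1+(\kappa-x)p_i}.$$
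The summand is concave in $p_i$. So if $\|p\|_0=l$, then
$$\mathbf e_0^\top X(p)^{-1}\mathbf e_0\ge\psi(l):=\frac1x\cdot\frac{l+(\kappa-x)}{l+(\kappa-x)/x},$$
with equality when $p$ is uniform on its support. Since $(\kappa-x)/x\le\kappa-x$, the function $\psi$ is nonincreasing and log-convex.

We have $f(p)\ge\psi(\|p\|_0)$ and $f(p^{\rm unif})\le\psi(n)+(n+1)/n^2$. The last expression tends to $1/x$. By Lemma C.1, as $n\to\infty$ and uniformly over $m=s/k\ge1$,
$$\frac{V_s}{F(\pi^{\rm unif})}\ge(1-o(1))\,x\,\psi(m)=(1-o(1))\Big(1+\frac{(\kappa-x)(x-1)}{\kappa+(m-1)x}\Big).\tag{5}$$
Choose $x$ to attain the maximum in (4). ∎

**Proof of (b).** Let $P$ and $P'$ be distributions on $\{1,\kappa\}$ with means $\mu$ and $\mu'$. Put $\beta=\sum_y\sqrt{P(y)P'(y)}\le1$.

Suppose first that $P$ has positive rational probabilities. Take a finite set $\Omega$ with the uniform measure, carrying independent random variables $X_1,\dots,X_n$ of law $P$. View each $X_i$ as a diagonal matrix indexed by $\Omega$, and let $\Gamma_0=I$. Then $f(p)=|\Omega|\,\mathbb E[1/X(p)]$, and $f(p^{\rm unif})/|\Omega|\to1/\mu$ as $n\to\infty$.

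Given $p$ with $\|p\|_0=l$, let $Z=\prod_{i:p_i>0}\sqrt{P'(X_i)/P(X_i)}$. By Cauchy–Schwarz,
$$\mathbb E\frac1{X(p)}\ge\frac{(\mathbb EZ)^2}{\mathbb E[X(p)Z^2]}=\frac{\beta^{2l}}{\mu'} .$$
The right side is nonincreasing and log-linear in $l$. By Lemma C.1, $V_s/F(\pi^{\rm unif})\ge\beta^{2m}\mu/\mu'-o(1)$. The quantity $\beta^{2m}\mu/\mu'$ is continuous in $P$, so we may now choose $P$ and $P'$ freely.

Put $c=(K_1-1)/m$ and $\Lambda=\operatorname{diag}(1,\kappa)$. Let $O$ be the rotation by the acute angle $\phi$ with $\sin^2\phi=\frac{c}{m(1+2c)}$. The matrix $\Lambda^{1/2}O\Lambda^{-1/2}$ has determinant $1$ and squared Frobenius norm
$$2+\frac{(\kappa-1)^2}{\kappa}\sin^2\phi=2+\frac{4c^2}{1+2c}=(1+2c)+\frac1{1+2c}.$$
Its largest squared singular value is therefore $1+2c$. Hence there are unit vectors $u'$ and $u=Ou'$ with $u^\top\Lambda u=(1+2c)\,u'^\top\Lambda u'$.

Let the probabilities of $P$ and $P'$ be the squared coordinates of $u$ and $u'$. Then $\mu/\mu'=1+2c$ and $\beta\ge\cos\phi$. Bernoulli's inequality gives
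$$\beta^{2m}\mu/\mu'\ge(1+2c)(1-m\sin^2\phi)=1+c.\qquad∎$$

## D Proof of Theorem 3.4

### D.1 Preparations

**Lemma D.1.** *Let $v_1,\dots,v_n$ be nonzero vectors in a Euclidean space, and let $\mathcal Z\subseteq\mathbb R^n$ be a subspace of codimension at most $r<n$. There is $z\in\mathcal Z$ with $\|z\|_\infty=1$ and*
$$\Big\|\sum_tz_tv_t\Big\|^2\le\frac{n}{(n-r)^3}\Big(\sum_t\|v_t\|\Big)^2 .$$

*Proof.* Put $\beta_t=\|v_t\|$. Let $Q$ be the matrix with columns $v_t/\beta_t$, and let $P$ be the orthogonal projector onto $\{(\beta_tz_t)_t:z\in\mathcal Z\}$.

For each $t$ with $P_{tt}>0$, the vector $z^{(t)}=(P_{it}/\beta_i)_i$ lies in $\mathcal Z$. It satisfies $\|z^{(t)}\|_\infty\ge P_{tt}/\beta_t$ and $\sum_iz_i^{(t)}v_i=QP\mathbf e_t$. Let $\mu$ be the least of the ratios $\|QP\mathbf e_t\|/\|z^{(t)}\|_\infty$. Then $\mu P_{tt}\le\beta_t\|QP\mathbf e_t\|$ for all $t$.

Since $0\le P_{tt}\le1$ and $\operatorname{tr}P\ge n-r$, Hölder's inequality gives
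$$\mu^{2/3}(n-r)\le\sum_t(\mu P_{tt})^{2/3}\le\Big(\sum_t\beta_t\Big)^{2/3}\Big(\sum_t\|QP\mathbf e_t\|^2\Big)^{1/3}.$$
The last sum is $\|QP\|^2\le\|Q\|^2=n$. Cube both sides and normalize the minimizing $z^{(t)}$. ∎

**Lemma D.2.** *Let $u_1,\dots,u_n\in\mathbb R^k$ be nonzero with $\sum_tu_tu_t^\top=I$, and let $\tilde E_1,\dots,\tilde E_n$ be matrices with $\sum_t\|\tilde E_t\|^2\le1$. Let $\mathcal Z\subseteq\mathbb R^n$ have codimension at most $r$, and suppose that $\ell:=n-3r/2>k$. Then there is $z\in\mathcal Z$ with $\min_tz_t=-1$ such that $\omega:=\|\sum_tz_tu_tu_t^\top\|<1$ and*
$$\frac1{1-\omega}\Big\|\sum_tz_t\,u_t\otimes\tilde E_t\Big\|^2\le\frac1{\ell-k}-\frac1\ell .$$

*Proof.* Let $\mu=\frac1{\ell-k}-\frac1\ell$, $\lambda=k/\ell<1$ and $\tau^2=\mu/(2\lambda)$. Note that $k/\ell^2=\mu(1-\lambda)$.

Apply Lemma D.1 to the pairs $v_t=(u_t\otimes\tilde E_t,\ \tau u_tu_t^\top)$. We have $\|v_t\|^2=\|u_t\|^2(\|\tilde E_t\|^2+\tau^2\|u_t\|^2)$ and $\sum_t\|u_t\|^2=k$. Cauchy–Schwarz gives $(\sum_t\|v_t\|)^2\le k(1+\tau^2k)$. Also $(n-r)^3-n\ell^2=r^2(\frac34n-r)\ge0$. We obtain $z\in\mathcal Z$ with $\|z\|_\infty=1$ and
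$$\Big\|\sum_tz_tu_t\otimes\tilde E_t\Big\|^2\le\frac{k(1+\tau^2k)}{\ell^2}-\tau^2\omega^2=\mu\Big(1-\omega-\frac{(\omega-\lambda)^2}{2\lambda}\Big).$$
The right side would be negative if $\omega\ge1$. So $\omega<1$, and the stated bound follows. Replacing $z$ by $-z$ if necessary gives $\min_tz_t=-1$. ∎

### D.2 Main Proof of Part (a)

**Step 1: Reduce to a regression problem.** From the starting design $\pi$, define
$$Y=M(\pi)^{-1}b,\qquad Y_t=(w_t^\top\otimes I)Y,\qquad q_t=\langle Y_t,\Gamma_tY_t\rangle,$$
$$g_t=w_t^\top A(\pi)^{-1}w_0,\qquad D_t=\Gamma_tY_t-g_tR .$$
These quantities stay fixed for the rest of the proof. For any weights $\xi$,
$$M(\xi)Y=\sum_t\xi_tw_t\otimes\Gamma_tY_t,\qquad\langle Y,M(\xi)Y\rangle=\sum_t\xi_tq_t .$$

Let $\mathcal P$ be the set of spanning $\xi\ge0$ that satisfy the $k+2$ linear equations
$$\sum_t\xi_t=1,\qquad\sum_t\xi_tq_t=F(\pi),\qquad\sum_t\xi_tg_tw_t=w_0 .\tag{6}$$
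Then $\pi\in\mathcal P$. For $\xi\in\mathcal P$, the last equation gives $M(\xi)Y-b=\sum_t\xi_tw_t\otimes D_t$. Expanding the square shows that
$$F(\xi)=2\langle Y,b\rangle-\langle Y,M(\xi)Y\rangle+\|M(\xi)^{-1/2}(M(\xi)Y-b)\|^2 .$$
Since $\langle Y,b\rangle=F(\pi)$ and $M(\xi)\succeq A(\xi)\otimes I$, we obtain
$$F(\xi)\le F(\pi)+\Psi(\xi),\qquad\Psi(\xi):=\Big\|\sum_t\xi_t\,A(\xi)^{-1/2}w_t\otimes D_t\Big\|^2 .\tag{7}$$
Moreover, $\Psi(\pi)=0$.

The quantity $\Psi(\xi)$ is the explained sum of squares in the weighted regression of $D_t$ on $w_t$:
$$\min_{\mathcal L}\sum_t\xi_t\|D_t-\mathcal L(w_t)\|^2=\sum_t\xi_t\|D_t\|^2-\Psi(\xi).\tag{8}$$
Here $\mathcal L$ ranges over linear maps from $\mathbb R^k$ to matrices. This identity is ordinary weighted least squares, applied to each matrix entry.

**Step 2: Bound the residuals.** Fix $\xi\in\mathcal P$, and let $E_t=D_t-\mathcal L(w_t)$ be the residuals at the minimizer in (8). The normal equations say that $\sum_t\xi_tw_t\otimes E_t=0$.

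The matrix $\sqrt\kappa\,Y_t-g_tR$ is a linear function of $w_t$, so it is a competitor in (8). Also $(x-\sqrt\kappa)^2\le\gamma x$ on $[1,\kappa]$, because the left side is convex and equality holds at both endpoints. Hence
$$\sum_t\xi_t\|E_t\|^2\le\sum_t\xi_t\|(\Gamma_t-\sqrt\kappa I)Y_t\|^2\le\gamma\sum_t\xi_tq_t=\gamma F(\pi).\tag{9}$$

**Step 3: Remove a source.** Suppose that $n=\|\xi\|_0>s$, and restrict all indices to the support of $\xi$. Consider updates $\xi'_t=\xi_t(1+z_t)$. Let $\mathcal Z$ be the subspace of those $z$ for which $\xi'$ satisfies the equations (6) and
$$\sum_t\xi_tz_t\big(\|D_t\|^2-\|E_t\|^2\big)=0.\tag{10}$$
Its codimension is at most $r=k+3$. Put $\ell_n=n-3r/2$, which exceeds $k$ because $n\ge6k+2$.

By (9), Lemma D.2 applies to
$$u_t=\sqrt{\xi_t}\,A(\xi)^{-1/2}w_t,\qquad\tilde E_t=\sqrt{\frac{\xi_t}{\gamma F(\pi)}}\;E_t .$$
The resulting $\xi'$ is nonnegative and has smaller support. It also satisfies
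$$A(\xi')=A(\xi)^{1/2}\Big(I+\sum_tz_tu_tu_t^\top\Big)A(\xi)^{1/2}\succeq(1-\omega)A(\xi)\succ0 .$$
Thus $\xi'\in\mathcal P$.

The families $(D_t)$ and $(E_t)$ differ by a linear function of $w_t$. They therefore have the same residual sum of squares under the weights $\xi'$. Applying (8) to each family gives
$$\Psi(\xi')=\sum_t\xi_t'\big(\|D_t\|^2-\|E_t\|^2\big)+\Big\|\sum_t\xi'_t\,A(\xi')^{-1/2}w_t\otimes E_t\Big\|^2 .$$
By (10) and (8), the first term equals $\Psi(\xi)$. By the normal equations, $\xi'_t$ can be replaced by $\xi_tz_t$ as the coefficient in the second term. Therefore
$$\Psi(\xi')-\Psi(\xi)\le\frac{\gamma F(\pi)}{1-\omega}\Big\|\sum_tz_tu_t\otimes\tilde E_t\Big\|^2\le\gamma F(\pi)\Big(\frac1{\ell_n-k}-\frac1{\ell_n}\Big).$$

**Step 4: Sum the losses.** Start from $\pi$ and repeat Step 3 until at most $s$ sources remain. Each value $n>s$ occurs at most once. Since $\ell_n-k=\ell_{n-k}$, the sum telescopes:
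$$\sum_{n>s}\Big(\frac1{\ell_n-k}-\frac1{\ell_n}\Big)\le\frac k{\ell_{s+1}-k}=\frac{k}{s-\frac52k-\frac72}\le\frac k{s-6k}.$$
Together with (7) and $\Psi(\pi)=0$, this proves (a). ∎

### D.3 Proof of Part (b)

The case $s=1$ is Theorem 3.1. For $s\ge2$ we use a Kantorovich inequality for sample means.

**Lemma D.3.** *Let $s\ge2$, and let $X_1,\dots,X_s$ be i.i.d. random matrices with $I\preceq X_i\preceq\kappa I$ and mean $\bar X$. Then*
$$\mathbb E\Big(\frac1s\sum_iX_i\Big)^{-1}\preceq K_s\,\bar X^{-1}.$$

*Proof.* Fix a vector $y$ and $\beta\in[0,1]$. Put $v=\bar Xy$, $\delta_i=X_iy-v$, and
$$h_i=\beta X_iy+(1-\beta)v-\frac\beta{s-1}\sum_{j\ne i}\delta_j .$$
The $h_i$ average to $v$. Joint convexity of $(h,X)\mapsto h^\top X^{-1}h$ gives
$$v^\top\Big(\frac1s\sum_iX_i\Big)^{-1}v\le\frac1s\sum_ih_i^\top X_i^{-1}h_i .$$
By independence, $\mathbb E\delta_j=0$ and $X_i^{-1}\preceq I$,
$$\mathbb E\,h_i^\top X_i^{-1}h_i\le y^\top\bar Xy+(1-\beta)^2\big(v^\top\mathbb E[X_1^{-1}]v-y^\top\bar Xy\big)+\frac{\beta^2}{s-1}\,\mathbb E\|\delta_1\|^2 .$$
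Now use $\kappa X_1^{-1}\preceq(\kappa+1)I-X_1$ and $X_1^2\preceq(\kappa+1)X_1-\kappa I$. The right side is at most $y^\top\bar X(I+\varphi_\beta(\bar X))y$, where
$$\varphi_\beta(x)=(\kappa-x)(x-1)\Big(\frac{(1-\beta)^2}\kappa+\frac{\beta^2}{(s-1)x}\Big).$$
This function is convex in $\beta$ and concave in $x\in[1,\kappa]$. Its minimum over $\beta$ is $\frac{(\kappa-x)(x-1)}{\kappa+(s-1)x}$. By the minimax theorem and (4), some $\beta$ satisfies $\varphi_\beta\le K_s-1$ on all of $[1,\kappa]$. Since $y^\top\bar Xy=v^\top\bar X^{-1}v$, the lemma follows. ∎

Now let $k=1$ and fix a design $\pi$, so that $A=A(\pi)$ is a scalar. Draw $t_1,\dots,t_s$ independently with probabilities $\pi_tw_t^2/A$, and put $\xi=\frac As\sum_iw_{t_i}^{-2}\mathbf e_{t_i}$. Then $\mathbb E\|\xi\|_1=1$, and $M(\xi)=\frac As\sum_i\Gamma_{t_i}$ has mean $M(\pi)$.

Extend $F$ to unnormalized weights by the same formula. Lemma D.3 gives $\mathbb EF(\xi)\le K_sF(\pi)$. By Cauchy–Schwarz, $\mathbb E\sqrt{\|\xi\|_1F(\xi)}\le\sqrt{K_sF(\pi)}$. So some outcome satisfies
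$$F(\xi/\|\xi\|_1)=\|\xi\|_1F(\xi)\le K_sF(\pi).\qquad∎$$

## E Proof of Theorem 3.6

Constants in this appendix may depend on the instance and on $a,h,\eta$, but not on $\varepsilon$.

### E.1 Lower Bound

We may assume that $\kappa h<d_{\rm eff}$.

**Step 1: Perturb the representation.** Let $J_t=\Sigma_t^{-1}B_\perp\Gamma_t$. Then $B_\perp^\top J_t=I$ and $J_t^\top\Sigma_tJ_t=\Gamma_t$. For $G\in\mathbb R^{(d-k)\times k}$ and $0\le t\le T$, define
$$\theta_t(G)=(B^*+B_\perp G)(w_t+B^{*\top}J_tGw_t)=\theta_t+J_tGw_t+O(\|G\|^2).$$
For small $G$, these vectors span a $k$-dimensional space. An accurate algorithm therefore has $\varepsilon^{-2}\mathbb E[\mathrm{ER}]\le1+o(1)$ uniformly over $\|G\|\le\varepsilon^{3/4}$.

**Step 2: Linearize.** Fix $\alpha,Q>0$. Give the entries of $G$ independent $\mathcal N(0,\varepsilon^2/\alpha)$ priors, and use the truncated loss $\min\{\varepsilon^{-2}\mathrm{ER},Q\}$. The event $\|G\|\le\varepsilon^{3/4}$ has probability tending to $1$.

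On this event, replacing $\theta_t(G)$ by $\theta_t+J_tGw_t$ moves each parameter by $O(\varepsilon^{3/2})$. The algorithm sees $O(\varepsilon^{-2})$ samples. By the chain rule, the KL divergence between the two laws of its transcript is $O(\varepsilon)$. The truncated loss also changes by $o(1)$, uniformly in $\hat\theta$. By Pinsker's inequality, the truncated Bayes risk in the linearized model is at most $1+o(1)$.

**Step 3: Compute the posterior.** In the linearized model, a sample from task $t$ satisfies
$$y-x^\top\theta_t=\langle w_t\otimes\tilde x,\operatorname{vec}G\rangle+z,\qquad\tilde x=J_t^\top x\sim\mathcal N(0,\Gamma_t).$$
The sampling rule and the input laws contribute no factor depending on $G$ to the likelihood. So the posterior of $\operatorname{vec}G/\varepsilon$ is Gaussian with precision
$$\Pi=\alpha I+\frac{\varepsilon^2}{\sigma^2}\sum_iw_{t_i}w_{t_i}^\top\otimes\tilde x_i\tilde x_i^\top,$$
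where the sum runs over all observed samples.

Generate the inputs of each task in advance. By the strong law of large numbers, for every constant $C$,
$$\max_{n\le C\varepsilon^{-2}}\varepsilon^2\Big\|\sum_{i\le n}(\tilde x_{t,i}\tilde x_{t,i}^\top-\Gamma_t)\Big\|\to0 .$$
Let $\pi$ be the realized proportions of the $N$ adaptive samples, so that $\|\pi\|_0\le s$. Since $\underline N=o(\varepsilon^{-2})$, with probability tending to $1$ we have $\Pi\preceq2\alpha I+aM(\pi)+hbb^\top$.

On this event, the posterior covariance of $\Sigma_0^{1/2}J_0Gw_0/\varepsilon$ has trace
$$\operatorname{tr}(b^\top\Pi^{-1}b)\ge\phi_\alpha(\pi):=\operatorname{tr}\big(b^\top(2\alpha I+aM(\pi)+hbb^\top)^{-1}b\big).$$
Let $v$ be the minimum of $\phi_\alpha$ over the compact set of designs with at most $s$ sources.

Anderson's (1955) inequality states that a centered Gaussian measure of a symmetric convex set does not increase when the set is translated. Hence the posterior mean minimizes the posterior truncated loss. A centered Gaussian vector $\zeta$ with $\mathbb E\|\zeta\|^2\ge v$ satisfies
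$$\mathbb E\min\{\|\zeta\|^2,Q\}\ge v-\frac{3v^2}{4Q}.$$
To see this, shrink $\zeta$ until $\mathbb E\|\zeta\|^2=v$, and use $\min\{y,Q\}\ge y-y^2/(4Q)$ and $\mathbb E\|\zeta\|^4\le3v^2$. Step 2 now gives $v-3v^2/(4Q)\le1$. Letting $Q\to\infty$ gives $v\le1$.

**Step 4: Remove the prior and the target data.** The sets $\{\pi:\|\pi\|_0\le s,\ \phi_\alpha(\pi)\le1\}$ are nonempty and compact, and they shrink as $\alpha\downarrow0$. Fix $\pi$ in their intersection, and put
$$C_\alpha=b^\top(2\alpha I+aM(\pi))^{-1}b,\qquad c_\alpha=w_0^\top(2\alpha I+aA(\pi))^{-1}w_0 .$$
Assumption 2.1 gives $c_\alpha\Gamma_0/\kappa\preceq C_\alpha\preceq c_\alpha\Gamma_0$. Hence $\|C_\alpha\|_{\rm op}\le\kappa\operatorname{tr}C_\alpha/d_{\rm eff}$. By the Woodbury identity,
$$1\ge\phi_\alpha(\pi)=\operatorname{tr}\big(C_\alpha(I+hC_\alpha)^{-1}\big)\ge\frac{\operatorname{tr}C_\alpha}{1+h\kappa\operatorname{tr}C_\alpha/d_{\rm eff}} .$$
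Thus $(1-\kappa h/d_{\rm eff})\operatorname{tr}C_\alpha\le1$.

In particular, $c_\alpha$ stays bounded as $\alpha\downarrow0$, so $w_0$ lies in the range of $A(\pi)$. By Assumption 2.3, $\pi$ is spanning. Therefore $\operatorname{tr}C_\alpha\to F(\pi)/a\ge V_s/a$, which proves (a). ∎

### E.2 Upper Bound

Fix parameters $\theta_t^\varepsilon\to\theta_t$ as in Definition 2.4.

**Step 1: The target head.** Let $\Delta$ be the $\Sigma_0$-distance from $\theta_0^\varepsilon$ to the column space of $\hat B$. Given $\hat B$, Step 6 of the algorithm is a Gaussian regression on $k$ features with noise variance $\sigma^2+\Delta^2$. Hence
$$\mathbb E[\mathrm{ER}\mid\hat B]=\Delta^2+(\sigma^2+\Delta^2)\frac{k}{n_0-\underline N-k-1}.$$
It suffices to show that $\limsup N\,\mathbb E\Delta^2\le\sigma^2V_s/(1-\eta)$.

**Step 2: The exploration phase.** By standard Gaussian concentration, with probability $1-o(\varepsilon^2)$ all estimates in Step 1 of the algorithm have error $O(\sqrt{\ln(1/\varepsilon)/\underline N})=o(1)$. Since $\Delta\le\|\theta_0^\varepsilon\|_{\Sigma_0}$, the failure event is negligible.

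Condition on an arbitrary sequence of successful outcomes. After passing to a subsequence, $S$ is constant and $\hat\pi\to\pi$. The function $\hat F$ does not depend on the orthonormal bases used. We may therefore assume that the estimated heads and residual covariances converge to the true ones.

Comparison with any fixed spanning design on at most $s$ sources gives $\limsup\hat F(\hat\pi)\le V_s$. In particular, $\hat w_0^\top\hat A(\hat\pi)^{-1}\hat w_0$ is bounded, so $w_0w_0^\top\preceq CA(\pi)$ for some constant $C$. By Assumption 2.3, $\pi$ is spanning, and continuity gives $F(\pi)\le V_s$.

The sampling proportions converge to $\pi'=(1-\eta)\pi+\eta\mathbf 1_S/|S|$. This design is positive on $S$ and satisfies $F(\pi')\le V_s/(1-\eta)$.

**Step 3: The representation.** Let $\Theta^\varepsilon$, $\bar\Theta$ and $\hat\Theta$ be the $d\times|S|$ matrices of true parameters, separate least squares estimates, and fitted parameters from Step 5 of the algorithm. Put
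$$Z=\sqrt N(\bar\Theta-\Theta^\varepsilon),\qquad\hat Z=\sqrt N(\hat\Theta-\Theta^\varepsilon),\qquad\|U\|_\varepsilon^2=\frac1N\sum_{t\in S}\|X_tU_t\|^2 .$$
The columns of $Z$ converge in law to independent vectors $\zeta_t\sim\mathcal N(0,\sigma^2(\pi_t'\Sigma_t)^{-1})$. The quadratic form $\|U\|_\varepsilon^2$ converges in probability to $\sum_t\pi'_t\|U_t\|_{\Sigma_t}^2$.

Let $\mathcal M$ be the set of matrices of rank at most $k$. Then $\hat Z$ is a nearest point to $Z$ in $\sqrt N(\mathcal M-\Theta^\varepsilon)$ under $\|\cdot\|_\varepsilon$. This set contains $0$, so $\|\hat Z\|_\varepsilon\le2\|Z\|_\varepsilon$.

Near the rank-$k$ matrix $(\theta_t)_{t\in S}$, the set $\mathcal M$ is a smooth manifold. The rescaled sets therefore converge, on bounded regions, to its tangent space
$$\big\{(B^*u_t+B_\perp Gw_t)_{t\in S}:\ u_t\in\mathbb R^k,\ G\in\mathbb R^{(d-k)\times k}\big\}.$$
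It follows that $\hat Z$ converges in law to the projection of $\zeta$ onto this space. Minimizing over the $u_t$ with (2) shows that the $G$-component of the projection is
$$\hat G=\arg\min_G\sum_t\pi_t'\|B_\perp^\top\zeta_t-Gw_t\|_{\Gamma_t}^2 .$$
Since $B_\perp^\top\zeta_t\sim\mathcal N(0,\sigma^2(\pi_t'\Gamma_t)^{-1})$, we have $\operatorname{vec}\hat G\sim\mathcal N(0,\sigma^2M(\pi')^{-1})$.

Write $\theta_0^\varepsilon=\Theta^\varepsilon\nu^\varepsilon$ using the pseudoinverse. The rank is constant, so $\nu^\varepsilon$ converges to some $\nu$ with $\sum_{t\in S}\nu_tw_t=w_0$. Now $\sqrt N\Delta$ is the $\Sigma_0$-distance from $\hat Z\nu^\varepsilon$ to the column space of $\hat B$, and that space converges in probability to the column space of $B^*$. By (2), $N\Delta^2$ converges in law to $\|\hat Gw_0\|_{\Gamma_0}^2$, whose mean is $\sigma^2F(\pi')$.

Finally,
$$N\Delta^2\le C\|\hat Z\|^2\le4C\,\|Z\|_\varepsilon^2\,\max_{t\in S}\|N(X_t^\top X_t)^{-1}\|_{\rm op}.$$
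Here $\|Z\|_\varepsilon^2/\sigma^2$ is $\chi^2_{d|S|}$ and independent of the inputs. The inverse Wishart factor has bounded second moment for small $\varepsilon$. So $N\Delta^2$ is uniformly integrable, and its conditional mean converges to $\sigma^2F(\pi')\le\sigma^2V_s/(1-\eta)$. The sequence of successful outcomes was arbitrary, which proves (b). ∎

## F Proof of Corollary 4.1

For the upper bound, apply Theorem 3.4(a) with $s=6k+\lceil\sqrt{\gamma kC_{\rm lab}/C_{\rm fix}}\,\rceil$.

For the lower bound, take $x=\sqrt\kappa$ in (5). As $n\to\infty$, uniformly over $m=s/k\ge1$,
$$\frac{V_s}{V}-1\ge\frac{\gamma}{m+\sqrt\gamma}-o(1).$$
By the AM–GM inequality,
$$C_{\rm fix}\,km+\frac{\gamma\,C_{\rm lab}}{m+\sqrt\gamma}\ge2\sqrt{\gamma kC_{\rm fix}C_{\rm lab}}-\sqrt\gamma\,kC_{\rm fix}.\qquad∎$$
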